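# Exact Transport of Hölder Densities over Smooth Discrete-time Nonlinear Systems using Finitely Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether stochastic feedback can transport one probability density exactly to another when only finitely many input values are available. We study smooth discrete-time systems whose state Jacobian is invertible and whose compact input set is the closure of its interior. Suppose that the two densities are Hölder continuous and compactly supported, and that each point of the target support is reachable in $N$ steps from each point of the initial support. We prove that finitely many inputs then achieve the transport exactly, in the same $N$ steps, at a cost arbitrarily close to the optimal cost for the full input set. Almost surely, a large enough random sample of inputs has this property. On a compact state space, it suffices that all forward and backward reachable sets have positive volume and that the transport remain feasible under small perturbations of the densities. The main step is a theorem on sums of differences for arbitrary smooth, infinitesimally transitive families of diffeomorphisms. Examples show that exact transport can fail for equally spaced inputs, for deterministic feedback, and for densities that are only continuous.

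## I. INTRODUCTION

In this paper, we study the *transport problem* for control systems with finitely many input values. The goal is to design feedback laws that take a given distribution of states, such as that of a swarm, to a prescribed one. Elamvazhuthi, Grover and Berman [1] solved this problem for discrete-time nonlinear systems with a compact input set. They use stochastic feedback, and they assume that every point of the target support is reachable from every point of the initial support.

To compute solutions, they replace the input set by a finite subset, as a digital actuator also does. Each state can then reach only finitely many points in the given time, so their hypothesis fails for every target that has a density. It is not evident that exact transport survives this step. The terminal condition consists of infinitely many linear constraints, and Carathéodory's theorem does not apply.

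Transport over control systems has been studied for linear dynamics [2], for driftless systems in continuous time [3], [4], and for nonlinear systems in discrete time [5]–[7]. Where these works steer densities exactly, they draw on a continuum of inputs. For quantized inputs, there are results on the reachable sets of individual states [8] and on the approximation of optimal costs [9]. These do not give an exact terminal distribution.

The closest earlier results come from harmonic analysis. The linear equation behind our problem is

$$\sigma=\sum_{j=1}^K\big(\alpha_j-g_{j\#}\alpha_j\big), \tag{1}$$

where $\sigma$ has zero integral, the $g_j$ are diffeomorphisms, and the unknowns $\alpha_j$ must be bounded. For translations, equations of this type were solved by Meisters [10] and by Meisters and Schmidt [11] through Diophantine approximation. Bounded solutions are the flows behind the solutions of Tarski's circle-squaring problem [12], [13]. Related estimates and decompositions are known for compact groups [14], for actions with an expansion property [15], and for volume-preserving maps that are coexpanding on average [16]. All of these use a group structure or a form of expansion. A general control system has neither, and long compositions of its maps can have exponentially large distortion.

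In this paper, we first solve (1) for Hölder data, with the $g_j$ taken from an arbitrary smooth family through the identity that can move a point in every direction (Theorem IV.5). Next, for smooth systems with invertible state Jacobian and for Hölder densities, we show that finitely many random inputs achieve exact transport under the reachability hypothesis of [1] (Theorem V.6). On compact spaces, under an accessibility hypothesis, they achieve every robustly feasible transport (Theorem V.7). Finally, we show that the optimal cost is recovered as the sample grows (Theorem VI.1). We do not bound the number of inputs.

Several ingredients have precedents. Derivatives are kept bounded by a covering argument in the frame bundle in [17]. The pigeonhole principle is used to produce diffeomorphisms near the identity in [18]. Our iteration uses Nash's smoothing [19], and the passage from approximate to exact transport follows the absorbing method of combinatorics [20]. The central new step is Proposition IV.3. It constructs short compositions that move points by very small amounts in quantitatively independent directions.

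## II. NOTATION AND TERMINOLOGY

Let $X$ be a connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. We identify an integrable function on $X$ with the measure that has this density with respect to volume. We write $\|\cdot\|_s$ for the $C^s$ norm, so that $\|\cdot\|_0$ is the supremum norm. Hölder exponents $\beta$ lie in $(0,1)$.

If $F$ is a smooth local diffeomorphism and $f$ has compact support, then

$$(F_\#f)(y)=\sum_{F(x)=y}\frac{f(x)}{|\det DF(x)|}.$$

This operation preserves continuity and Hölder continuity. On $\mathbb R^d$ we apply it entrywise to vector- and matrix-valued functions.

The input set $U\subset\mathbb R^p$ is compact and is the closure of its nonempty interior $U^\circ$. A *stochastic feedback law with inputs in* $V\subseteq U$ is a Borel probability kernel from $X$ to $V$. We let $\gamma_1,\gamma_2,\dots$ be independent and uniformly distributed on $U^\circ$, and we set

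$$U_k=\{\gamma_1,\dots,\gamma_k\}.$$

"Almost surely" refers to this sequence. The letter $C$ denotes constants that may change from line to line.

## III. PROBLEM FORMULATION

Fix a horizon $N\ge1$ and consider the system

$$x_{n+1}=T(x_n,u_n),\qquad n=0,\dots,N-1.$$

Throughout, we assume that **$T$ is $C^\infty$ on the product of $X$ with a neighborhood of $U$, and that $D_xT$ is invertible everywhere.** This holds, for example, when a smooth complete continuous-time system is sampled with a zero-order hold. Some such assumption is needed, since for $T(x,u)=u$ finitely many inputs produce only atomic measures.

For $w=(u_0,\dots,u_{N-1})\in U^N$, let $E_w(x)=E(x,w)$ be the final state reached from $x$. Let $R_N^x=E(x,U^N)$. Feedback laws $K_n$ generate the measures

$$\mu_{n+1}=\iint\delta_{T(x,u)}\,K_n(x,du)\,d\mu_n(x),$$

and they *steer* $\mu_0$ to $\mu^f$ if $\mu_N=\mu^f$. By [1, Theorem IV.5], such laws exist with inputs in $U$ whenever the two probability measures have compact supports and

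$$\operatorname{supp}\mu^f\subseteq R_N^x\quad\text{for every }x\in\operatorname{supp}\mu_0. \tag{2}$$

**Problem III.1 (Controllability with finitely many inputs).** Given probability densities $\rho_0$ and $\rho^f$, is there a finite set $V\subset U$ such that $\rho_0$ can be steered to $\rho^f$ with inputs in $V$?

For a continuous function $c:X\times U\to\mathbb R$, define

$$J(V)=\inf\sum_{n=0}^{N-1}\iint c(x,u)\,K_n(x,du)\,d\mu_n(x).$$

The infimum is over the laws with inputs in $V$ that steer $\rho_0$ exactly to $\rho^f$. It is $+\infty$ if there are none.

**Problem III.2 (Optimal control with finitely many inputs).** Does $J(U_k)$ converge to $J(U)$?

## IV. SUMS OF DIFFERENCES

In this section we solve (1) locally. Let $O\subset\mathbb R^d$ be an open ball centered at the origin, and let $\mathcal T\subset\mathbb R^q$ be an open neighborhood of the origin. Let $(g_t)_{t\in\mathcal T}$ be diffeomorphisms of $\mathbb R^d$, smooth in $(x,t)$ and equal to the identity outside a fixed compact set. We assume only that

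$$g_0=\mathrm{id},\qquad M:=\partial_tg_t(0)\big|_{t=0}\ \text{ has rank }d. \tag{3}$$

After rescaling $t$, we may assume that $|M^\top\xi|\ge2$ for all unit vectors $\xi$.

A *word* is a finite string of letters $g_t^{\pm1}$, applied in order. Its *prefixes* are the maps given by its first $i\ge0$ letters. A word is *admissible* at $y$ if every prefix sends $y$ into $O$. Below, $L$ is a large integer, and constants never depend on $L$.

Our first lemma shows that bounded first derivatives force polynomial bounds on all higher derivatives.

**Lemma IV.1.** *Consider a word of length at most $\Lambda L$ with parameters in a fixed compact subset of $\mathcal T$. Regard a fixed number of these parameters, each possibly occurring many times, as a variable $\mathbf t$ with reference value $\bar{\mathbf t}$. Let $\Phi_i(\cdot;\mathbf t)$ be the prefixes. Suppose that, at some point $x$, the matrices $B_i=D\Phi_i(x;\bar{\mathbf t})$ satisfy $\|B_i^{\pm1}\|\le\Lambda$ for all $i$.*

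*Then, for $|x'-x|\le c_1/L$ and $|\mathbf t-\bar{\mathbf t}|\le c_1/L^2$,*

$$\|(D\Phi_i)^{-1}\|\le C,\qquad|\partial_x^a\partial_{\mathbf t}^b\Phi_i|\le C_{a,b}L^{a+2b-1}\quad(a+b\ge1). \tag{4}$$

*The derivatives of order $a\ge1$ of $\Phi_i(\cdot;\mathbf t)^{-1}$ are $O(L^{a-1})$ on the ball of radius $c_2/L$ about $\Phi_i(x;\mathbf t)$. The constants, including $c_1,c_2>0$, do not depend on $x$ or on the word.*

*Proof.* Put $y_i=\Phi_i(x;\bar{\mathbf t})$, and define $\Psi_i$ by

$$\Phi_i(x+z/L;\ \bar{\mathbf t}+\tau/L^2)=y_i+L^{-1}B_i\Psi_i(z,\tau).$$

If $g$ is the next letter, then $\Psi_{i+1}=\Psi_i+L^{-1}P_i(\Psi_i,\tau)$, where

$$P_i(z,\tau)=L^2B_{i+1}^{-1}\big[g(y_i+B_iz/L;\ \bar{\mathbf t}+\tau/L^2)-y_{i+1}-B_{i+1}z/L\big].$$

The bracket and its first $z$-derivative vanish at the origin. Hence the derivatives of $P_i$ of each order are bounded on $|z|,|\tau|\le1$, uniformly in $i$ and $L$.

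There are at most $\Lambda L$ steps, so the discrete Gronwall inequality gives $|\Psi_i|\le C(|z|+|\tau|)\le1$ for $|z|,|\tau|\le c_1$. By induction on the order, each derivative $\partial\Psi_i$ satisfies

$$|\partial\Psi_{i+1}|\le(1+C/L)|\partial\Psi_i|+C/L,$$

and is therefore bounded. Since $D_z\Psi_i(0,0)=I$, decreasing $c_1$ gives $\|D_z\Psi_i-I\|\le1/2$. The claims follow from the inverse function theorem and rescaling. ∎

We next show that first derivatives can be kept bounded. A word $h$ acts on *frames* $(y,B)\in\mathbb R^d\times GL_d$ by $(y,B)\mapsto(h(y),Dh(y)B)$. Let $Z$ be the closure, in $O\times GL_d$, of the images of $(0,I)$ under all words admissible at $0$. Admissibility is an open condition. Thus a word admissible at $y$ maps each frame $(y,B)\in Z$ into $Z$.

Put $\mathcal N_\eta=\{(y,B):|y|<\eta,\ \|B-I\|<\eta\}$. Fix a small $\eta>0$, and then a small closed cube $\mathcal T_0\subset\mathcal T$ centered at $0$. We require that $\overline{\mathcal N_{2\eta}}\subset O\times GL_d$, that $g_t$ map $\mathcal N_\eta$ into $\mathcal N_{2\eta}$ for $t\in\mathcal T_0$, and that

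$$\|B'B^{-1}\partial_tg_t(y)-M\|\le1\quad\text{for }t\in\mathcal T_0,\ \ (y,B),(y,B')\in\overline{\mathcal N_{2\eta}}. \tag{5}$$

By (3), there is an open cube $O_1\subset O$ centered at $0$ such that each $x\in O_1$ carries a frame $(x,B_x)\in Z\cap\mathcal N_\eta$.

**Lemma IV.2.** *There are finitely many compact sets $Z_j$ with union $Z\cap\overline{\mathcal N_{2\eta}}$, and words $s_j$, such that $s_j$ is admissible on $Z_j$ and maps it into $Z\cap\mathcal N_\eta$. This remains true when the parameters of all $K_0$ letters of these words vary over some closed ball $\Sigma\subset\mathcal T^{K_0}$ of positive radius.*

*Proof.* Let $(y,B)\in Z\cap\overline{\mathcal N_{2\eta}}$. Choose admissible words $h_l$ that map $(0,I)$ to frames $(y_l,B_l)\to(y,B)$. By (5), the map $t\mapsto g_t(y)$ is a submersion at $0$. Hence, for large $l$, we have $g_{t_l}(y)=y_l$ for some $t_l\to0$.

The word $h_l^{-1}\circ g_{t_l}$ is admissible at $y$. It maps $(y,B)$ to $(0,B_l^{-1}Dg_{t_l}(y)B)$, which tends to $(0,I)$. One such word therefore works on a compact neighborhood of $(y,B)$, and we take a finite subcover. Admissibility on $Z_j$ and inclusion of the image in $\mathcal N_\eta$ are open conditions on the parameters. Inclusion in $Z$ follows from admissibility. ∎

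We can now construct the small displacements that will replace derivatives.

**Proposition IV.3.** *Let $A\ge11$ be an integer. There are an integer $K$ and a Borel set $\mathcal G\subset\mathcal T^K$ of positive measure such that each $(t_1,\dots,t_K)\in\mathcal G$ has the following property, for some $C$.*

*For all large $L$ and all $x\in O_1\cap L^{-4}\mathbb Z^d$, there are words $h_1,\dots,h_{6d}$ in the letters $g_{t_j}^{\pm1}$, of length at most $CL$, such that on $Q_x=x+[-2L^{-4},2L^{-4}]^d$:*

1. *the words are admissible, and every prefix $\Phi$ satisfies $\|(D\Phi)^{-1}\|\le C$;*
2. *the fields $v_i=L^A(h_i-\mathrm{id})$ satisfy $|\partial^av_i|\le CL^{a+1}$ for $0\le a\le4$;*
3. *$\sum_iv_iv_i^\top\ge(2L)^{-2}I$.*

*Proof.* Put

$$\delta=L^{-A},\qquad\nu=d\binom{d+A}{d},\qquad r=2A\nu+d,\qquad K=K_0+6dr.$$

The tuples with the stated property form a Borel set, because there are countably many formal words and each condition is open or closed. We show that this set has full measure in $\Sigma\times(\mathcal T_0^r)^{6d}$. Fix a point of $\Sigma$, and hence the words $s_j$.

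*Step 1: a family of words.* Divide $\mathcal T_0^r$ into congruent cubes, scaled by the factor $\delta$. Fix one of them, with center $\bar{\mathbf t}=(\bar t_1,\dots,\bar t_r)$, and fix $x\in O_1$.

Given a frame in $Z\cap\mathcal N_\eta$, a *block of type $j$* first applies $g_{\bar t_j}$. It then applies $s_l$, where $l$ is the least index such that $Z_l$ contains the new frame. The resulting frame is again in $Z\cap\mathcal N_\eta$.

For $\ell\in\{1,\dots,L\}^r$, start at $(x,B_x)$ and apply $\ell_1$ blocks of type $1$, then $\ell_2$ blocks of type $2$, and so on. Keep the resulting string fixed, and replace the parameter $\bar t_j$ at the start of each block by a variable $t_j$. This defines a map $\Phi^\ell(\cdot;\mathbf t)$. At $(x,\bar{\mathbf t})$, all intermediate frames lie in a fixed compact subset of $O\times GL_d$. Therefore Lemma IV.1 applies.

*Step 2: dependence on the parameters.* Define

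$$S_j(\ell)=(D\Phi^\ell)^{-1}\partial_{t_j}\Phi^\ell\big|_{(x,\bar{\mathbf t})},\qquad S(\ell)=[S_1(\ell)\ \cdots\ S_r(\ell)].$$

By the chain rule, $S_j(\ell)$ has one term $B_xB^{-1}\partial_tg_{\bar t_j}(y)$ for each block of type $j$. Here $y$ is the point just before $g_{\bar t_j}$ is applied, and $B$ is the frame matrix just after. Thus $\|S(\ell)\|\le CL$, and $S_j(\ell)$ depends only on $\ell_1,\dots,\ell_j$.

Increasing $\ell_j$ by one adds one term to $S_j(\ell)$. For a unit vector $\xi$, put $e=M^\top\xi/|M^\top\xi|$. By (5), the added term increases $\xi^\top S_j(\ell)e$ by at least $1$.

Call a pair $(\ell,\ell')$ *degenerate* if $|(S(\ell)-S(\ell'))^\top\xi|\le1$ for some unit vector $\xi$. In that case the same quantity is at most $2$ for some $\xi$ in a fixed net of the sphere with $CL^{d-1}$ points. Given $\ell'$, this $\xi$, and $\ell_1,\dots,\ell_{j-1}$, at most five values of $\ell_j$ are possible. Each $\ell'$ therefore has at most $5^rCL^{d-1}$ degenerate partners.

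*Step 3: two words that nearly agree.* The map $\Phi^\ell(\cdot;\bar{\mathbf t})$ has $\nu$ scalar derivatives of orders $0,\dots,A$ at $x$. Each is $O(L^A)$. Rounding them to multiples of $\delta$ sorts the $L^r$ indices into at most $CL^{2A\nu}$ classes. Some class has at least $L^d/C$ members. For large $L$, Step 2 shows that it contains a nondegenerate pair $(\ell,\ell')$. Fix such a pair, and set

$$\Phi=\Phi^\ell,\quad\Phi'=\Phi^{\ell'},\quad\Delta=\Phi-\Phi',\quad h=\Phi'^{-1}\circ\Phi,\quad v=(h-\mathrm{id})/\delta.$$

Let $a\le4$. At $\bar{\mathbf t}$, Taylor's formula and (4) give, on $Q_x$,

$$|\partial_x^a\Delta|\le C\delta+CL^{A-4(A+1-a)}\le C\delta.$$

For every $\mathbf t$ in the small cube, (4) then gives $|\partial_x^a\Delta|\le C\delta L^{a+1}$. Moreover,

$$h-\mathrm{id}=\Big(\int_0^1D(\Phi'^{-1})\circ(\Phi'+s\Delta)\,ds\Big)\Delta. \tag{6}$$

By Lemma IV.1, the matrix in parentheses has derivatives of order $a$ that are $O(L^a)$. This proves property 2 for $v$. Every prefix of $h$ is either a prefix of $\Phi$, or $h$ followed by a prefix of $\Phi'$. Lemma IV.1 therefore also gives property 1.

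Now let $B$ and $B'$ be the derivatives of $\Phi$ and $\Phi'$ at $(x,\bar{\mathbf t})$, so that $B=B'+O(\delta)$. At $x$, the matrix in (6) is $B'^{-1}+O(L^2\delta)$, and

$$\Delta(x;\mathbf t)=\Delta(x;\bar{\mathbf t})+\big(BS(\ell)-B'S(\ell')\big)(\mathbf t-\bar{\mathbf t})+O(L^3\delta^2).$$

Consequently, for a vector $v_*$ that is constant on the small cube,

$$v(x)=v_*+\big(S(\ell)-S(\ell')\big)\frac{\mathbf t-\bar{\mathbf t}}{\delta}+O(L^3\delta). \tag{7}$$

*Step 4: independent directions.* Let $\mathbf t$ be uniform on $\mathcal T_0^r$, and construct $v$ from the small cube that contains it. Conditionally on that cube, $(\mathbf t-\bar{\mathbf t})/\delta$ is uniform on $\mathcal T_0^r$. Nondegeneracy and (7) show that, for each unit vector $\xi$,

$$\mathbb P\big(|\xi\cdot v(x)|\le2/L\big)\le C/L.$$

Take $6d$ independent copies of $\mathbf t$, which give fields $v_1,\dots,v_{6d}$. Since $|v_i|\le CL$, a net of the sphere with $CL^{2d-2}$ points yields

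$$\mathbb P\Big(\min_{|\xi|=1}\max_i|\xi\cdot v_i(x)|\le1/L\Big)\le CL^{2d-2}L^{-6d}.$$

There are $O(L^{4d})$ grid points $x$. The probability that this event occurs at some grid point is thus $O(L^{-2})$. By the Borel–Cantelli lemma, for almost every choice of parameters it occurs for only finitely many $L$. Each $v_i$ varies by $O(L^{-2})$ on $Q_x$, so property 3 follows. ∎

Fix a tuple in $\mathcal G$. A *difference sum of size at most $H$* is a function $\sum_{j=1}^K(\alpha_j-g_{t_j\#}\alpha_j)$ such that each $\alpha_j$ is continuous, $\|\alpha_j\|_0\le H$, and both $\alpha_j$ and $g_{t_j\#}\alpha_j$ vanish outside $O$.

**Lemma IV.4.** *Let $L$ be large, and put $\lambda=L^{A-6}$. Let $Y$ be a smooth vector field supported in $\frac34O_1$, with $\|Y\|_a\le H\lambda^a$ for $0\le a\le3$. Then there is a smooth field $F$, supported within distance $1/\lambda$ of $\operatorname{supp}Y$, such that*

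$$\|F\|_a\le CL^{-1}H\lambda^a\quad(0\le a\le2),$$

*and $\operatorname{div}(Y-F)$ is a difference sum of size at most $CL^{A+4d+4}H$.*

*Proof.* Take a smooth partition of unity $(\chi_x)$ by translates of one bump function rescaled to the grid $L^{-4}\mathbb Z^d$, with $\chi_x$ supported in $x+[-L^{-4},L^{-4}]^d$. On $Q_x$, use the fields $v_{x,i}$ of Proposition IV.3 to define

$$G_x=\sum_iv_{x,i}v_{x,i}^\top,\qquad f_{x,i}=\chi_x\,v_{x,i}^\top G_x^{-1}Y.$$

Then $Y=\sum_{x,i}f_{x,i}v_{x,i}$. Properties 2 and 3 give $|\partial^aG_x^{-1}|\le CL^{2+5a}$. Since $\lambda\ge L^5$, we obtain $\|f_{x,i}\|_a\le CL^3H\lambda^a$ for $a\le3$.

Drop the indices, and put $\delta=L^{-A}$ and $h^s=\mathrm{id}+s\delta v$. These maps are $C^4$-close to the identity on $Q_x$. Testing against smooth functions shows that $\frac{d}{ds}h^s_\#f=-\delta\operatorname{div}h^s_\#(fv)$. Taylor's formula in $s$ therefore gives

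$$\operatorname{div}(fv)=\frac{f-h_\#f}{\delta}+\operatorname{div}\Big(\delta\operatorname{div}\int_0^1(1-s)\,h^s_\#(fvv^\top)\,ds\Big).$$

Let $F$ be the sum over $x$ and $i$ of the fields in parentheses. Their supports have bounded overlap and lie within distance $CL\delta\le1/\lambda$ of $\operatorname{supp}Y$. Hence

$$\|F\|_a\le C\delta L^5H\lambda^{a+1}=CL^{-1}H\lambda^a.$$

Let $f_l$ be the pushforward of $f/\delta$ by the prefix of $h$ of length $l$. By property 1, it is supported in $O$ and is bounded by $CL^{A+3}H$. We have $(f-h_\#f)/\delta=\sum_l(f_l-f_{l+1})$. If the next letter is $g_t$, the summand equals $f_l-g_{t\#}f_l$. If it is $g_t^{-1}$, the summand equals $-(f_{l+1}-g_{t\#}f_{l+1})$. There are $O(L^{4d+1})$ summands in all, which gives the stated size. ∎

Iterating this lemma gives the main result of the section. Put $O_0=\frac14O_1$.

**Theorem IV.5.** *Assume (3), and let $\beta\in(0,1)$. There are an integer $K$ and a Borel set of tuples $(t_1,\dots,t_K)\in\mathcal T^K$ of positive measure, each with the following property for some $C$. Every $\sigma\in C^\beta$ with compact support in $O_0$ and zero integral can be written as*

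$$\sigma=\sum_{j=1}^K(\alpha_j-g_{t_j\#}\alpha_j),\qquad\|\alpha_j\|_0\le C\|\sigma\|_\beta,$$

*where $\alpha_j$ and $g_{t_j\#}\alpha_j$ are continuous and vanish outside $O$.*

*Proof.* Choose $A$ with $\beta(A-6)\ge4d+13$, and take a tuple in $\mathcal G$.

We first write $\sigma=\operatorname{div}R$, with $R$ supported in $\frac12O_1$ and $\|R\|_{1+\beta}\le C\|\sigma\|_\beta$. To do so, multiply the gradient of the Newtonian potential of $\sigma$ by a cutoff that is supported in $\frac12O_1$ and equals one near $\overline{O_0}$. The Schauder estimate bounds this field. The error in its divergence is smooth, has zero integral, and has $C^2$ norm at most $C\|\sigma\|_0$. The compactly supported Poincaré lemma on the cube removes it.

Put $L_j=2^j$ and $\lambda_j=L_j^{A-6}$. Start with $R_{j_0}=R$, where $j_0$ is large and independent of $\sigma$. Let $Y_j$ be the convolution of $R_j$ with a fixed even nonnegative mollifier, rescaled to radius $1/\lambda_j$. Lemma IV.4 applies to $Y_j$ with $H=C\|R_j\|_0$ and gives a field $F_j$. Set

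$$R_{j+1}=R_j-Y_j+F_j.$$

The supports grow by at most $2/\lambda_j$ at step $j$, so they remain in $\frac34O_1$.

Since the mollifier is even and nonnegative,

$$\|R_j-Y_j\|_0\le C\lambda_j^{-1-\beta}\|R_j\|_{1+\beta},\qquad\|R_j-Y_j\|_{1+\beta}\le2\|R_j\|_{1+\beta}.$$

Put $p_j=\|R_j\|_{1+\beta}$ and $q_j=\lambda_j^{1+\beta}\|R_j\|_0$. The ratio $\lambda_{j+1}/\lambda_j$ is constant. Interpolating the bounds on $F_j$, we obtain a constant $C_1$ such that

$$p_{j+1}\le2p_j+C_1q_j/L_j,\qquad q_{j+1}\le C_1p_j+C_1q_j/L_j.$$

If $j_0$ is large, then $p_j+q_j/C_1$ grows by a factor of at most four at each step. Thus

$$\|R_j\|_0\le CL_j^2\lambda_j^{-1-\beta}\|\sigma\|_\beta.$$

It follows that $\operatorname{div}(R_j-R_{j+1})$ is a difference sum of size at most

$$CL_j^{4d+12-\beta(A-6)}\|\sigma\|_\beta\le C2^{-j}\|\sigma\|_\beta.$$

The corresponding functions $\alpha_1,\dots,\alpha_K$ are uniformly summable over $j$. Since $R_j\to0$ uniformly, their sums represent $\sigma$ in the sense of distributions, and hence pointwise. ∎

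## V. CONTROLLABILITY ANALYSIS

We now turn to Problem III.1. Put $\mathcal D=\bigcup_kU_k^N$. Almost surely $\mathcal D$ is dense in $U^N$, and we work on this event. Fix $\beta\in(0,1)$.

A *plan* is a finite positive measure $\pi$ on $X\times U^N$ with compact support. It *joins* its marginal on $X$ to $E_\#\pi$. Its cost, $\operatorname{cost}(\pi)$, is the integral of $\mathcal C(x,w)=\sum_nc(x_n,u_n)$. A plan is *quantized* if

$$\pi=\sum_{w\in S}\alpha_w\otimes\delta_w,$$

where $S\subset\mathcal D$ is finite and the $\alpha_w\ge0$ are continuous.

Feedback laws give a plan with the same cost, namely the law of $(x_0,u_0,\dots,u_{N-1})$. Conversely, a plan of unit mass gives feedback laws by disintegrating the law of $(x_n,u_n)$, as in [1]. By induction on $n$, these laws reproduce the distributions of the pairs $(x_n,u_n)$, and hence the target and the cost.

For a quantized plan, the inputs lie in some $U_k$. The law of $x_n$ restricted to the event $u_n=u$ has a continuous density $\rho_n^u$. Thus $K_n(x,\{u\})=\rho_n^u(x)/\rho_n(x)$, where $\rho_n=\sum_u\rho_n^u$, and this is continuous wherever $\rho_n>0$.

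Call $(x,w)$ *regular* if $w\in(U^\circ)^N$ and $\partial_wE(x,w)$ is onto.

**Lemma V.1.** *Let $G\subseteq X$ be open. If $R_N^x\cap G$ has positive volume, then there is a regular pair $(x,w)$ with $E(x,w)\in G$. If $\{x\in G:y\in R_N^x\}$ has positive volume, then there is a regular pair $(x,w)$ with $x\in G$ and $E(x,w)=y$.*

*Proof.* For the first claim, Sard's theorem gives a regular value of $E(x,\cdot)$ in $R_N^x\cap G$. Take a preimage in $U^N$ and perturb it into $(U^\circ)^N$.

For the second, the set $\{E=y\}$ is a manifold, because $D_xE$ is invertible. Its projection to $X$ is a submersion exactly where $\partial_wE$ is onto. Apply Sard's theorem to this projection. Then perturb $w$ into $(U^\circ)^N$, adjusting $x$ by the implicit function theorem. ∎

We will set aside a small amount of mass to correct errors. Let $G,G'\subseteq X$ be open. A pair of functions $(a,b)$ is an *absorber for $(G,G')$* if there are a finite set $S\subset\mathcal D$ and a number $\kappa>0$ with the following property. Whenever $\sigma$ and $\sigma'$ have compact supports in $G$ and $G'$, equal integrals, and $C^{\beta/2}$ norms at most $\kappa$, a quantized plan on $S$ joins $a+\sigma$ to $b+\sigma'$.

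A positive multiple of an absorber is an absorber. So is the sum of an absorber and a pair joined by a quantized plan.

**Lemma V.2.** *Let $(x_0,w_0)$ be regular, and let $G$ and $G'$ be open neighborhoods of $x_0$ and $E(x_0,w_0)$. There is a nonrandom open neighborhood $O_0\subset G$ of $x_0$ with the following property. Almost surely, there are a nonempty open set $O_0'\subset G'$ and an absorber $(a,b)$ for $(O_0,O_0')$ with $a\in C_c^\infty(G)$ and $b\in C_c^\infty(G')$.*

*Proof.* Use a chart centered at $x_0$ in which volume is Lebesgue measure. Choose a ball $O$ with $3O\subset G$ such that $E_w$ embeds $3O$ into $G'$ for all $w$ near $w_0$. Inverses below refer to these embeddings.

For small $t=(w-w_0,w'-w_0)$, a cutoff gives a diffeomorphism $g_t$ that equals $E_{w'}^{-1}\circ E_w$ on $O$ and the identity outside $2O$. Regularity implies (3). Apply Theorem IV.5 with exponent $\beta/2$. Disjoint blocks of $2KN$ sampled inputs are independent. Almost surely, one of them forms a tuple $(w_j,w_j')_{j\le K}$ whose parameters $t_j$ satisfy the conclusion of that theorem.

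Put $O_0'=E_{w_1}(O_0)$. Given $\sigma$ and $\sigma'$, let $\alpha_0=(E_{w_1}^{-1})_\#\sigma'$, and write

$$\sigma-\alpha_0=\sum_{j=1}^K(\alpha_j-g_{t_j\#}\alpha_j).$$

Choose $\psi\in C_c^\infty(2O)$ with $\psi\ge0$ and $\psi=1$ on $O$. Consider

$$(\psi+\alpha_0)\otimes\delta_{w_1}+\sum_{j=1}^K\Big[(\psi+\alpha_j)\otimes\delta_{w_j}+(\psi-g_{t_j\#}\alpha_j)\otimes\delta_{w_j'}\Big].$$

This measure is positive when $\kappa$ is small. Let $(a,b)$ be the pair that it joins when all the $\alpha_j$ vanish. In general its marginal is $a+\sigma$. Since $E_{w_j'}\circ g_{t_j}=E_{w_j}$ on $O$, its image under $E$ is $b+\sigma'$. ∎

The next lemma transports most of the remaining mass.

**Lemma V.3.** *Suppose that a plan $\pi$ joins functions $\rho,\rho'\in C^\beta$. For every $\varepsilon>0$, a quantized plan joins $\rho-r$ to $\rho'-r'$, where $r,r'\in C^\beta$ are nonnegative and $\int r=\int r'\le\varepsilon$. Its cost is at most $\operatorname{cost}(\pi)+\varepsilon$.*

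*Proof.* Consider the quantized plans whose functions $\alpha_w$ are smooth and supported in a fixed compact neighborhood of $\operatorname{supp}\rho$. Their triples (marginal, image, cost) form a convex cone $\mathcal K\subset L^2\times L^2\times\mathbb R$.

For small $s>0$, let $\phi_{s,x}\le Cs^{-d}$ be smooth probability densities supported in the balls $B(x,s)$ and depending continuously on $x$. The triple of the plan

$$\pi_s=\int\phi_{s,x}\otimes\delta_w\,d\pi(x,w)$$

lies in $\overline{\mathcal K}$, by Riemann sums and the density of $\mathcal D$.

The function $E_{w\#}\phi_{s,x}$ is at most $Cs^{-d}$ and is supported in $B(E_w(x),Cs)$. Since $\rho$ and $\rho'$ are bounded, the marginal and image of $\pi_s$ are bounded uniformly in $s$. They converge narrowly to $\rho$ and $\rho'$, and hence weakly in $L^2$. The costs also converge. Closed convex sets are weakly closed, so $(\rho,\rho',\operatorname{cost}(\pi))\in\overline{\mathcal K}$.

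We can thus choose a smooth quantized plan whose marginal $f$ and image $f'$ are close to $\rho$ and $\rho'$ in $L^1$, and whose cost is close to $\operatorname{cost}(\pi)$. For $\iota>0$, put

$$\theta=\min\Big(1,\frac{\rho}{f+\iota}\Big),\qquad\theta'=\min\Big(1,\frac{\rho'}{f'+\iota}\Big),$$

and replace $\alpha_w$ by $\alpha_w\,\theta\,(\theta'\circ E_w)$. The new marginal and image are in $C^\beta$ and are at most $\rho$ and $\rho'$. The mass removed is at most $\int f(1-\theta)+\int f'(1-\theta')$. As $\iota\to0$, this tends to $\int(f-\rho)^++\int(f'-\rho')^+$, which is as small as desired. The change in cost is at most a fixed multiple of the mass removed. ∎

The remainders $r$ and $r'$ are small only in $L^1$. We spread them out to make them small in a Hölder norm. Say that compact sets $(P,P')$ are *linked to* $(G,G')$ if two conditions hold. Every $x\in P$ belongs to a regular pair with $E(x,w)\in G'$, and every $y\in P'$ equals $E(x,w)$ for a regular pair with $x\in G$.

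**Lemma V.4.** *If $(P,P')$ is linked to $(G,G')$, then there is a constant $C$ with the following property. For nonnegative $r,r'\in C^\beta$ supported in $P,P'$, quantized plans join $r$ to some $\tau'$ and some $\tau$ to $r'$. The functions $\tau,\tau'$ have compact supports in $G,G'$, and*

$$\|\tau'\|_{\beta/2}\le C\int r,\qquad\|\tau\|_{\beta/2}\le C\int r'.$$

*Proof.* By a fixed finite partition of unity, we may assume that $r\ne0$ is supported in a small neighborhood of a point of $P$. Choose a smooth probability density $\zeta$ on $(U^\circ)^N$, concentrated near the corresponding regular input sequence.

The map $E(x,\cdot)$ is a submersion on $\operatorname{supp}\zeta$. Thus it pushes $\zeta$ to a density $\zeta_x$ that is supported in $G'$ and is jointly smooth in both variables. Hence

$$\int(E_{w\#}r)\,\zeta(w)\,dw=\int\zeta_x\,r(x)\,dx$$

has $C^{\beta/2}$ norm at most $C\int r$.

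The map $w\mapsto E_{w\#}r$ is bounded in $C^\beta$ and continuous into $C^0$. It is therefore continuous into $C^{\beta/2}$. Approximate the integral on the left, to within $\int r$ in this norm, by a finite convex combination $\tau'=\sum_l\theta_lE_{w_l\#}r$ with $w_l\in\mathcal D$. The required plan is $\sum_l\theta_l\,r\otimes\delta_{w_l}$.

For $r'$, apply the same argument to the local inverses of $E_w$. Their derivative in $w$ is $-(D_xE)^{-1}\partial_wE$, which is onto. ∎

**Proposition V.5.** *Let $(a,b)$ be an absorber for $(G,G')$. Let a plan $\pi$ join functions $\rho,\rho'\in C^\beta$ whose supports are linked to $(G,G')$. Then $(\rho+a,\rho'+b)$ is an absorber for $(G,G')$. For every $\varepsilon>0$, it is joined by a quantized plan of cost at most*

$$\operatorname{cost}(\pi)+\bar c\int a+\varepsilon,$$

*where $\bar c$ is the maximum of $|\mathcal C|$ on $\operatorname{supp}(\rho+a)\times U^N$.*

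*Proof.* Apply Lemmas V.3 and V.4, with $\int r$ so small that $\|\tau\|_{\beta/2},\|\tau'\|_{\beta/2}\le\kappa$. Note that $\int\tau=\int\tau'$. Quantized plans then join each of the four pairs

$$(\rho-r,\ \rho'-r'),\qquad(r,\ \tau'),\qquad(\tau,\ r'),\qquad(a-\tau,\ b-\tau').$$

Their sum joins $\rho+a$ to $\rho'+b$. The last three plans have total mass $\int a+\int r$, which gives the cost bound. To obtain the absorber property, apply this result with $(a,b)/2$ and then add the other half. ∎

We can now prove the main results of the paper.

**Theorem V.6.** *Under the standing assumptions on $U$ and $T$, the following holds almost surely. For every pair of compactly supported, Hölder continuous probability densities $\rho_0,\rho^f$ that satisfies (2), there is a $k$ such that $\rho_0$ can be steered exactly to $\rho^f$ in $N$ steps with inputs in $U_k$. The intermediate densities $\rho_n$ can be taken continuous, with $K_n(\cdot,\{u\})$ continuous on $\{\rho_n>0\}$.*

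*Proof.* Fix a countable base of open sets. For each pair $G,G'$ in the base that admits a regular $(x_0,w_0)$ with $x_0\in G$ and $E(x_0,w_0)\in G'$, fix one such choice. Almost surely, Lemma V.2 holds for all these choices and all rational $\beta$.

Given $\rho_0$ and $\rho^f$, choose a rational $\beta$ such that both are in $C^\beta$. Choose nonempty base sets $G\subset\{\rho_0>0\}$ and $G'\subset\{\rho^f>0\}$. By (2) and Lemmas V.1 and V.2, there is a smooth absorber $(a,b)$ for some nonempty open sets $O_0\subset G$ and $O_0'\subset G'$. After scaling it, we have $a\le\rho_0/2$ and $b\le\rho^f/2$.

The functions $\rho_0-a$ and $\rho^f-b$ have equal mass and satisfy (2). By the result of [1] quoted in Section III, a plan joins them. By (2) and Lemma V.1, their supports are linked to $(O_0,O_0')$. Proposition V.5 shows that $(\rho_0,\rho^f)$ is an absorber for $(O_0,O_0')$. In particular, a quantized plan joins $\rho_0$ to $\rho^f$, and it gives the feedback laws. ∎

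Condition (2) is restrictive when the inputs are small. On a compact space it can be removed. Let $\mathcal R(V)$ be the set of pairs of $C^\beta$ probability densities such that the first can be steered to the second in $N$ steps with inputs in $V$. Interiors are taken in the affine space of pairs of $C^\beta$ functions with integral one.

**Theorem V.7.** *In addition to the standing assumptions, let $X$ be compact. Suppose that $R_N^x$ and $\{x':x\in R_N^{x'}\}$ have positive volume for every $x\in X$. Then, for each $\beta\in(0,1)$, almost surely*

$$\operatorname{int}\mathcal R(U)=\bigcup_{k\ge1}\operatorname{int}\mathcal R(U_k)\ne\emptyset.$$

*In particular, a single $U_k$ serves all pairs in any given compact subset of $\operatorname{int}\mathcal R(U)$.*

*Proof.* By Lemmas V.1 and V.2, finitely many neighborhoods $O_0^i$ cover $X$, and almost surely each carries a smooth absorber.

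Every $C^{\beta/2}$ function with zero integral is a sum of such functions supported in the sets $O_0^i$, with comparable norms. Indeed, use a partition of unity, and transfer the excess integrals along a spanning tree of the cover by fixed bump functions in the overlaps.

Fix $w\in\mathcal D$. The map $E_w$ is a covering of $X$, with $\ell$ sheets, say. Any $\sigma'$ therefore equals $E_{w\#}\alpha_0$, where

$$\alpha_0=\ell^{-1}(\sigma'\circ E_w)\,|\det DE_w|.$$

Let $(a,b)$ be the sum of the local absorbers and the pair $(1,E_{w\#}1)$. Given small $\sigma$ and $\sigma'$ with equal integrals, use the plan $(1+\alpha_0)\otimes\delta_w$, and assign the pieces of $\sigma-\alpha_0$ to the local absorbers. This shows that $(a,b)$ is a smooth absorber for $(X,X)$.

An absorber for $(X,X)$ that lies in $C^\beta$ and has unit mass belongs to some $\operatorname{int}\mathcal R(U_k)$. Normalizing $(a,b)$ thus proves nonemptiness.

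Now let $(\rho_0,\rho^f)\in\operatorname{int}\mathcal R(U)$. For small $\varepsilon>0$, the pair $(\rho_0-\varepsilon a,\rho^f-\varepsilon b)$ is a positive multiple of an element of $\mathcal R(U)$, so a plan joins it. By Lemma V.1 and Proposition V.5, $(\rho_0,\rho^f)$ is an absorber for $(X,X)$. This proves one inclusion, and the other is immediate. The last statement holds because the union is an increasing union of open sets. ∎

**Corollary V.8.** *Let $X$ be compact, let $R_N^x=X$ for all $x$, and fix $\beta\in(0,1)$. Almost surely:*

1. *For every $H$, there is a $k$ such that any two probability densities with $\rho\ge1/H$ and $\|\rho\|_\beta\le H$ can be steered to each other in $N$ steps with inputs in $U_k$.*
2. *If $T(\cdot,u^0)=\mathrm{id}$ for some $u^0\in U$, then one finite set $U_k\cup\{u^0\}$ steers every positive $C^\beta$ probability density to every other, in a finite time that depends on the pair.*

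*Proof.* The pairs in statement 1 form a compact subset of $\operatorname{int}\mathcal R(U)$ for the exponent $\beta/2$. Theorem V.7 applies.

For statement 2, normalize the volume of $X$ to one, and take $k$ for $H=2$. Let $\rho_0,\rho^f\ge\varepsilon>0$, and put $\sigma=(\rho^f-\rho_0)/m$. For a large integer $m$, statement 1 gives a plan from the constant $\varepsilon$ to $\varepsilon+\sigma$. Apply $u^0$ to the rest of the mass. This steers $\rho_0+l\sigma$ to $\rho_0+(l+1)\sigma$ for each $0\le l<m$. ∎

**Remark V.9 (Dependence on the densities).** At a fixed horizon, $k$ cannot be independent of the densities. On compact sets, steering with $k$ inputs forces $\|\rho^f\|_0\le Ck^N\|\rho_0\|_0$.

## VI. OPTIMAL CONTROL

This section answers Problem III.2. The proofs above show that the pair $(\rho_0,\rho^f)$ is itself an absorber. An arbitrarily small fraction of the mass can therefore correct the quantization error of all the rest.

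**Theorem VI.1.** *Almost surely, for every pair $\rho_0,\rho^f$ as in Theorem V.6 and every continuous cost $c$, the value $J(U_k)$ is finite for all large $k$, and*

$$\lim_{k\to\infty}J(U_k)=J(U).$$

*Under the hypotheses of Theorem V.7, the same holds for every pair in $\operatorname{int}\mathcal R(U)$.*

*Proof.* The sequence $J(U_k)$ is nonincreasing and is bounded below by $J(U)$. In both cases, $(\rho_0,\rho^f)$ is an absorber for a pair of open sets to which its supports are linked.

Let $\pi$ be any plan that joins $\rho_0$ to $\rho^f$. Apply Proposition V.5 to the plan $(1-\varepsilon)\pi$ and the absorber $(\varepsilon\rho_0,\varepsilon\rho^f)$. For all large $k$, this gives

$$J(U_k)\le(1-\varepsilon)\operatorname{cost}(\pi)+\varepsilon\bar c+\varepsilon,$$

where $\bar c$ is the maximum of $|\mathcal C|$ on $\operatorname{supp}\rho_0\times U^N$. Let $\varepsilon\to0$, and then take the infimum over $\pi$. ∎

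## VII. EXAMPLES

Two examples show the roles of the choice of inputs, of randomization, and of Hölder continuity.

### A. Example 1: Equally Spaced Inputs for a Double Integrator

Consider the double integrator of [1], taken on $X=\mathbb R^2$:

$$x_{n+1}=x_n+0.15\,y_n,\qquad y_{n+1}=y_n+u_n,\qquad U=[-\tfrac14,\tfrac14].$$

For $N=2$, condition (2) holds for measures supported close enough to the origin.

Let $\phi\ge0$ be a narrow even bump function, and let $f$ be the probability density proportional to $(\phi*\phi)^2$. Its Fourier transform is proportional to $\hat\phi^2*\hat\phi^2$. Hence $0<\hat f(\xi)<1$ for $\xi\ne0$. Put

$$\rho_0(x,y)=f(x)f(y),\qquad\rho^f(x,y)=f(x)\,(f*f)(y).$$

By Theorem V.6, finitely many inputs steer $\rho_0$ to $\rho^f$ in two steps.

No equally spaced set of inputs does so, at any resolution or horizon. If the inputs lie in $u_*+s\mathbb Z$, then $\big|\int e^{2\pi iy/s}\,d\mu_n\big|$ does not depend on $n$. It equals $\hat f(1/s)$ for $\rho_0$ and $\hat f(1/s)^2$ for $\rho^f$.

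### B. Example 2: Rotations of the Circle

Let $X=\mathbb R/\mathbb Z$, $U=[0,1]$, $T(x,u)=x+u$, and $\rho_0=1$. By Theorem V.6, stochastic feedback reaches every Hölder density in one step with finitely many inputs.

Deterministic feedback with finitely many inputs produces only integer-valued densities. The only continuous density that it reaches is $1$.

Hölder continuity cannot be replaced by continuity. The argument is of a type familiar from the theory of invariant means [21].

**Proposition VII.1.** *For this system, some continuous positive probability density cannot be reached from $\rho_0=1$ with any finite set of inputs, at any horizon.*

*Proof.* Let $\mathcal F_k$ be the set of continuous functions that equal

$$\sum_{j=1}^k\big(\alpha_j(\cdot-t_j)-\alpha_j\big)$$

almost everywhere, for some $t_j\in X$ and measurable $\alpha_j$ with $|\alpha_j|\le1$. If $1+\sigma$ is continuous and reachable with finitely many inputs, then $\sigma$ lies in some $\mathcal F_k$.

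Each $\mathcal F_k$ is closed, by weak-star compactness, and $\mathcal F_k-\mathcal F_k\subset\mathcal F_{2k}$. If the proposition were false, Baire's theorem would give $k$ and $\varepsilon>0$ such that $\mathcal F_k$ contains every continuous $\sigma$ with zero integral and $\|\sigma\|_0\le\varepsilon$.

For $\sigma\in\mathcal F_k$, consider its average over the points $x+\sum_jl_jt_j$ with $0\le l_j<L$. By telescoping and continuity, this average is at most $2k/L$ for every $x$. Fix $L>4k/\varepsilon$.

Let $G$ be a dense open set of measure less than $1/2$. It contains a translate of every finite set. By compactness of $X^k$, one compact subset of $G$ contains a translate of the above configuration for every $(t_1,\dots,t_k)$. Choose a continuous $\psi:X\to[0,1]$ that equals one on this subset and vanishes outside $G$. For every choice of the $t_j$, the function $\sigma=\varepsilon(\psi-\int\psi)$ has an average of at least $\varepsilon/2$. This contradicts $\sigma\in\mathcal F_k$. ∎

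## VIII. CONCLUSIONS

We have shown that exact transport of Hölder densities survives quantization of the inputs, for smooth systems with invertible state Jacobian. This holds under pairwise reachability of the supports, and for robustly feasible pairs over accessible systems on compact spaces. The horizon is unchanged, and the extra cost can be made arbitrarily small.

One direction for future work is to bound the number of inputs and to construct them explicitly. A second is to treat uniform distributions on regular sets, which would be a nonlinear counterpart of the flows used in circle squaring. A third is to decide whether the rest input in Corollary V.8 is needed.

## REFERENCES

[1] K. Elamvazhuthi, P. Grover, and S. Berman, "Optimal transport over deterministic discrete-time nonlinear systems using stochastic feedback laws," *IEEE Control Syst. Lett.*, vol. 3, 2019. arXiv:1804.03108.

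[2] A. Hindawi, J.-B. Pomet, and L. Rifford, "Mass transportation with LQ cost functions," *Acta Appl. Math.*, vol. 113, 2011.

[3] A. A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms," *Ann. Inst. H. Poincaré C*, vol. 26, 2009.

[4] M. Caponigro and A. Vicari, "Transport maps as flows of control-affine systems," *J. Dyn. Control Syst.*, vol. 31, 2025.

[5] A. Terpin, N. Lanzetti, and F. Dörfler, "Dynamic programming in probability spaces via optimal transport," arXiv:2302.13550.

[6] D. Wu and A. Rantzer, "Duality-based dynamical optimal transport of discrete time systems," arXiv:2410.09801.

[7] K. Ito and K. Kashima, "Control realization of Schrödinger bridges over discrete-time nonlinear systems via maximum-entropy distribution steering," arXiv:2610.17965.

[8] A. Bicchi, A. Marigo, and B. Piccoli, "On the reachability of quantized control systems," *IEEE Trans. Automat. Control*, vol. 47, 2002.

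[9] N. Saldi, T. Linder, and S. Yüksel, "Asymptotic optimality and rates of convergence of quantized stationary policies in stochastic control," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[10] G. H. Meisters, "Translation-invariant linear forms and a formula for the Dirac measure," *J. Funct. Anal.*, vol. 8, 1971.

[11] G. H. Meisters and W. M. Schmidt, "Translation-invariant linear forms on $L^2(G)$ for compact abelian groups $G$," *J. Funct. Anal.*, vol. 11, 1972.

[12] M. Laczkovich, "Equidecomposability and discrepancy; a solution of Tarski's circle-squaring problem," *J. Reine Angew. Math.*, vol. 404, 1990.

[13] A. S. Marks and S. T. Unger, "Borel circle squaring," *Ann. of Math.*, vol. 186, 2017.

[14] D. Dolgopyat, "On mixing properties of compact group extensions of hyperbolic systems," *Israel J. Math.*, vol. 130, 2002.

[15] Ł. Grabowski, A. Máthé, and O. Pikhurko, "Measurable equidecompositions for group actions with an expansion property," *J. Eur. Math. Soc.*, vol. 24, 2022.

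[16] J. DeWitt and D. Dolgopyat, "Conservative coexpanding on average diffeomorphisms," preprint, 2025.

[17] A. Fakhari, M. Nassiri, and H. Rajabzadeh, "Stable local dynamics: expansion, quasi-conformality and ergodicity," preprint, 2021.

[18] A. Akhmedov, "A weak Zassenhaus lemma for discrete subgroups of Diff(I)," *Algebr. Geom. Topol.*, vol. 14, 2014.

[19] J. Nash, "The imbedding problem for Riemannian manifolds," *Ann. of Math.*, vol. 63, 1956.

[20] V. Rödl, A. Ruciński, and E. Szemerédi, "A Dirac-type theorem for 3-uniform hypergraphs," *Combin. Probab. Comput.*, vol. 15, 2006.

[21] W. Rudin, "Invariant means on $L^\infty$," *Studia Math.*, vol. 44, 1972.
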